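\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Oracle}{\ensuremath{\mathsf{Oracle}}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\indic}[1]{{\bf 1}\{#1\}}
\newcommand{\qed}{\hfill$\blacksquare$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{A\!\!}

\begin{document}

\title{A Short Proof of Square-Root Regret for\\ Semi-Parametric Dynamic Contextual Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit contextual pricing with log-linear valuations, an unknown residual distribution and binary feedback. The main theorem of Shah, Blanchet and Johari (2019) asserts regret $O(d^{11/4}\sqrt n\log^{7/4}n)$ for $n$ customers and $d$ covariates. Under the same assumptions we give a short, self-contained proof of an $O(d\sqrt n\log n)$ bound, which implies theirs with all of its explicit constants. Our policy is a form of exponential weights, and its analysis uses no rounds, confidence intervals or concentration inequalities. The policy has to be changed: we show that the one named in the original theorem, as formally defined there, can incur linear regret.
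\end{abstract}

\section{Introduction}

A seller who tailors prices to covariates usually learns only whether each offer was accepted. Shah, Blanchet and Johari \cite{SBJ19} study this problem when the log-valuation is a linear function of the covariates plus noise of unknown law. A natural pricing rule then has $d+1$ parameters, and they assume that its loss in revenue is comparable to its squared distance from the best rule. Their main theorem gives regret $\tilde O(\sqrt n)$ with polynomial dependence on $d$. The argument follows an elimination policy through rounds of random length, with high-probability bounds on the surviving cells, the surviving prices and the duration of each round.

We obtain the regret bound from one device. We run exponential weights on a grid of pricing rules, and blur each rule by an amount proportional to its distance from \emph{the rule used for the previous customer}. This has two consequences.

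\emph{First}, the variance is small. A rule whose price is far from that of the previous rule is blurred widely, so its price density is low. The upper envelope of all the densities decays like the reciprocal of the distance, and its integral is logarithmic.

\emph{Second}, the bias is small. The best rule is blurred widely only when the previous rule was far from optimal. Up to discretization, the blurring costs at most half of the previous period's regret. Hence the total regret is at most half of itself plus $\tilde O(\sqrt n)$.

Our statement differs from the original in one respect. Theorem~1 of \cite{SBJ19} attributes the bound to a particular policy, DEEP-C with Rounds. For that policy the statement is false (Proposition~\ref{prop:counter}), so it cannot be proved word for word. We prove the full bound for a different policy, with the same assumptions, benchmark and prior knowledge (Theorem~\ref{thm:main}).

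\subsection{Related work}

{\bf Non-contextual dynamic pricing.} Kleinberg and Leighton \cite{KL03} show that, without covariates and with a nondegenerate revenue maximum, the optimal regret is $\sqrt n$ up to logarithmic factors. The use of a grid of mesh about $n^{-1/4}$ goes back to them.

{\bf Contextual dynamic pricing.} From \cite{SBJ19} we take the model, the view of parameter vectors as arms, and the observation that one price is informative about many arms. Much of the later literature concerns additive noise; see, e.g., \cite{XW22,TGMP24,GZMZ26}. In particular, Xu and Wang \cite{XW22} apply exponential weights to a grid of linear pricing rules and obtain regret $\tilde O(d^{1/3}n^{2/3})$ against the best such rule, with no curvature assumption. We know of no later proof of the bound in \cite{SBJ19}, and of no earlier counterexample for its policy.

{\bf Learning techniques.} Our policy is a variant of EXP4 \cite{ACFS02}. Two of its descendants are close to this paper.

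\begin{enumerate}
\item Bubeck, Eldan and Lee \cite[Sections 2--3]{BEL17} treat one-dimensional convex bandits by spreading each action over the segment that joins it to the mean of the current weights. Our proof adapts theirs. The loss estimator, the logarithmic envelope and the absorption of half the regret all appear there. Our revenue function need not be concave and has $d+1$ variables. We replace convexity by two-sided quadratic growth, using short windows scaled by the distance to the previous play. We compute the envelope on the price axis, which is one-dimensional for every $d$.

\item Krishnamurthy, Langford, Slivkins and Zhang \cite{KLSZ19} run EXP4 on policies smoothed with a fixed bandwidth $b$. Here this would cost $\tilde O(\sqrt{n/b}+nb^2)$, which gives only $n^{3/5}$. Their sharper, instance-dependent bounds use elimination in epochs, an optimized sampling distribution and median-of-means estimates.
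\end{enumerate}

The proof of Theorem~\ref{thm:main} does not invoke any result of these papers.

\section{Preliminaries}

This section recalls the setting of \cite{SBJ19}. Logarithms are natural, and $\|\cdot\|$ is the maximum norm.

\subsection{Model}

Customer $t\in\{1,\dots,n\}$ has an observed covariate vector $X_t\in\mathbb R^d$, $d\ge1$, and a hidden valuation
$$V_t=Z_te^{\theta_0^\intercal X_t}.$$
The seller chooses a price $p_t$ using $X_t$, past observations and private randomness. She observes $Y_t=\indic{V_t\ge p_t}$ and earns $p_tY_t$.

\begin{assumption}\label{A1}
The sequences $\{X_t\}$ and $\{Z_t\}$ are i.i.d.\ and independent of each other, with unknown laws. Their supports are a known compact set $\mathcal X\subset[-\frac12,\frac12]^d$ and a known compact interval $\Z\subset[0,1]$.
\end{assumption}

\begin{assumption}\label{A2}
The unknown vector $\theta_0$ belongs to a known compact connected set $\Theta\subset[0,1]^d$.
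\end{assumption}

Let $\W=\Z\times\Theta$. An \emph{arm} $w=(z,\theta)\in\W$ proposes the price $p(w,x)=ze^{\theta^\intercal x}$. As in \cite{SBJ19}, $0<\alpha_1<\alpha_2$ are known constants with $\alpha_1\le p(w,x)\le\alpha_2$ on $\W\times\mathcal X$. We write $\beta=\alpha_2/\alpha_1$.

\subsection{The oracle and regret}

Let $z^*\in\Z$ maximize $F(z)=z\P(Z_1\ge z)$. Given $X_t=x$, a price $p$ earns $e^{\theta_0^\intercal x}F(pe^{-\theta_0^\intercal x})$ on average. The \Oracle{}, which knows $\theta_0$ and $F$, therefore always plays $w^*=(z^*,\theta_0)$. The regret $R_n$ is its total revenue minus the seller's. Put
$$r(w)=\E\big[p(w,X_1)\indic{V_1>p(w,X_1)}\big],\qquad \Delta(w)=r(w^*)-r(w).$$
Section~2.3 of \cite{SBJ19} disregards ties and identifies $r(w)$ with the expected revenue of arm $w$. We adopt this convention, and need it only at $w^*$. Thus
$$\E[R_n]=\sum_{t=1}^n\big(r(w^*)-\E[p_tY_t]\big).$$

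\subsection{Smoothness assumption}

\begin{assumption}\label{A3}
There are $\kappa_1,\kappa_2>0$ such that $\kappa_1\|w-w^*\|^2\le\Delta(w)\le\frac{\kappa_2}{d+1}\|w-w^*\|_2^2$ for all $w\in\W$.
\end{assumption}

We use only the weaker statement
\begin{equation}\label{eq:growth}
\kappa_1\|w-w^*\|^2\le\Delta(w)\le\kappa_2\|w-w^*\|^2,\qquad w\in\W.
\end{equation}
Let $D\le1$ be the diameter of $\W$, let $|\Z|$ be the length of $\Z$, and set $\lambda=\frac12\sqrt{\kappa_1/\kappa_2}$. The arm $\bar w=(\max\Z,\theta_0)$ has $r(\bar w)=0<r(w^*)$. So $\bar w\ne w^*$, which gives $D>0$ and $\kappa_1\le\kappa_2$. Moreover, every $w\in\W$ satisfies $\kappa_1\|w-w^*\|^2\le\Delta(w)\le\Delta(\bar w)\le\kappa_2|\Z|^2$. By the triangle inequality $D\le2\sqrt{\kappa_2/\kappa_1}\,|\Z|$. In summary,
\begin{equation}\label{eq:room}
\lambda\le\tfrac12\qquad\text{and}\qquad\lambda D\le|\Z|.
\end{equation}

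\section{Pricing policies}

We define our policy and then recall that of \cite{SBJ19}. Both use the horizon, the supports and the constants $\kappa_1,\kappa_2$.

\subsection{Windowed EXP4}

Set
$$m=\lceil n^{1/4}\rceil,\qquad h=\frac Dm,\qquad \eta=\frac1{\alpha_2\beta}\sqrt{\frac\lambda n}.$$
Cover $\W$ by $m^{d+1}$ cubes of side $h$. Form a grid $G\subset\W$ by taking one point of $\W$ from each cube that meets it. Choose any $w_0\in\W$. In period $t$, do the following.

\begin{enumerate}
\item Give each $g=(z,\theta)\in G$ the scale $\rho_t(g)=\max\{h,\|g-w_{t-1}\|\}$ and the \emph{window}
$$I_t(g)=\{(z',\theta):z'\in\Z,\ |z'-z|\le\lambda\rho_t(g)\}\subset\W.$$

\item Draw $g_t$ from the distribution $q_t(g)\propto\exp\big(-\eta\sum_{s<t}\ell_s(g)\big)$ on $G$. Draw $w_t$ uniformly from $I_t(g_t)$, and post $p_t=p(w_t,X_t)$.

\item For the observed $X_t$, let $k_{t,g}$ be the density of $p(w,X_t)$ when $w$ is uniform on $I_t(g)$. Let $f_t=\sum_gq_t(g)k_{t,g}$. Charge each $g\in G$ the loss
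$$\ell_t(g)=(\alpha_2-p_tY_t)\,\frac{k_{t,g}(p_t)}{f_t(p_t)}\ \ge0 .$$
\end{enumerate}

Each $k_{t,g}$ is the uniform density on a known interval. As with DEEP-C, the size of the grid can be exponential in $d$.

\subsection{DEEP-C with Rounds}\label{sec:deepc}

This policy is defined in Appendix~B.1 of \cite{SBJ19}. It cuts the range of each coordinate of $\W$, enlarged by less than $n^{-1/4}$ if necessary, into intervals of length $n^{-1/4}$. Products of these intervals are \emph{cells}, and initially all are active. The price is uniform on the set of prices that points of active cells propose at $X_t$. A cell is \emph{checked} when one of its points proposes the posted price, and a round ends once all active cells have been checked.

In each round, each cell records the revenue from its first check. After $\tau$ rounds, its upper and lower confidence bounds are the average of its records plus and minus $\sqrt{\gamma d\log n/\tau}$. Call the active cells that share one coordinate interval a \emph{slab}. A slab is eliminated when its largest upper bound is below the smallest lower bound of a parallel slab.

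With $\gamma=\max\big(10\alpha_2^2,\,4\kappa_2^2/\log n,\,\kappa_1^{-2}/\log n\big)$, Theorem~1 of \cite{SBJ19} asserts that under A\ref{A1}--A\ref{A3}
\begin{equation}\label{eq:original}
\E[R_n]\le16000\,\alpha_1^{-2}\alpha_2^2\kappa_1^{-2}\kappa_2^{3/2}\gamma^{3/4}d^{11/4}n^{1/2}\log^{7/4}n+5\alpha_2 .
\end{equation}

\section{Regret analysis}

Our main result is proved in Appendices~\ref{sec:proof} and~\ref{sec:lemmas}.

\begin{theorem}\label{thm:main}
Under A\ref{A1}, A\ref{A2} and A\ref{A3}, for every $n\ge3$, Windowed EXP4 satisfies
$$\E[R_n]\le17\,\alpha_1^{-1}\alpha_2^2\,(\kappa_2/\kappa_1)^{1/4}\,d\sqrt n\log n+10\,\kappa_2\sqrt n .$$
In particular, it satisfies \eqref{eq:original}.
\end{theorem}

First, we check the last assertion. Let $M=\max(\alpha_2,\kappa_2)$. The bound of Theorem~\ref{thm:main} is at most $27\beta(\kappa_2/\kappa_1)^{1/4}Md\sqrt n\log n$. Since $\gamma\log n\ge M^2$, we have $(\gamma\log n)^{3/4}\ge\kappa_2^{1/2}M$. So the right side of \eqref{eq:original} is at least
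$$16000\,\beta^2(\kappa_2/\kappa_1)^2Md^{11/4}\sqrt n\log n,$$
which is larger because $\beta$, $\kappa_2/\kappa_1$ and $d$ are at least $1$. For $n\le2$, the term $5\alpha_2$ alone bounds the regret of any policy.

Second, the dependence on $n$ is optimal up to the logarithm, by the lower bound of \cite{KL03} for pricing without covariates.

Finally, the following result, proved in Appendix~\ref{sec:counter}, explains why we do not keep the original policy. Theorem~\ref{thm:main} does not depend on it.

\begin{proposition}\label{prop:counter}
There is a fixed instance with $d=1$ satisfying A\ref{A1}, A\ref{A2} and A\ref{A3} on which DEEP-C with Rounds, with the above $\gamma$, has $\E[R_n]\ge n/300$ for all large $n$. Hence that policy violates \eqref{eq:original}.
\end{proposition}

The step of \cite{SBJ19} that fails is Claim~2 in the proof of its Lemma~1. It treats a cell as eliminated once its upper bound is below the lower bound of the optimal cell, whereas the policy removes only whole slabs. Eliminating single cells would leave another gap. The argument takes the mean of a cell's records to lie within the range of $r$ on that cell. But the chance of a check depends on the covariate, so the covariate at a check need not be distributed as $X_1$. We make no claim about that variant. In our policy, division by $f_t$ removes this selection effect.

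\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We state the two properties of the windows described in the introduction, and prove them in Appendix~\ref{sec:lemmas}. Both hold in every period on every sample path. The first controls the variance.

\begin{lemma}\label{lem:envelope}
$\displaystyle\int\max_{g\in G}k_{t,g}(p)\,dp\le8\beta^2d\lambda^{-1}\log n$.
\end{lemma}

The second controls the bias. Fix $g^*\in G$ with $\|g^*-w^*\|\le h$, and let $\bar\Delta_t(g)$ denote the average of $\Delta$ over $I_t(g)$.

\begin{lemma}\label{lem:bias}
$\bar\Delta_t(g^*)\le\frac92\kappa_2h^2+\frac12\Delta(w_{t-1})$.
\end{lemma}

We insert these into the usual analysis of exponential weights. Let $S_t=\sum_g\exp(-\eta\sum_{s<t}\ell_s(g))$. Using $\log y\le y-1$, and $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we get
$$\log\frac{S_{t+1}}{S_t}=\log\sum_gq_t(g)e^{-\eta\ell_t(g)}\le-\eta\sum_gq_t(g)\ell_t(g)+\frac{\eta^2}2\sum_gq_t(g)\ell_t(g)^2 .$$
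Sum over $t$. Since $S_1=|G|$ and $S_{n+1}\ge\exp(-\eta\sum_t\ell_t(g^*))$,
\begin{equation}\label{eq:hedge}
\sum_{t=1}^n\Big(\sum_gq_t(g)\ell_t(g)-\ell_t(g^*)\Big)\le\frac{\log|G|}\eta+\frac\eta2\sum_{t=1}^n\sum_gq_t(g)\ell_t(g)^2 .
\end{equation}

Let $\E_t$ denote expectation given periods $1,\dots,t-1$. These periods determine $q_t$ and the windows, and are independent of $(X_t,Z_t)$. If we also condition on $(X_t,Z_t)$, the price $p_t$ has density $f_t$, which is positive wherever some $k_{t,g}$ is. Therefore
$$\E_t[\ell_t(g)]=\E_t\int\big(\alpha_2-p\indic{V_t\ge p}\big)k_{t,g}(p)\,dp=\alpha_2-r(w^*)+\bar\Delta_t(g).$$
Average this over $q_t$. As $\sum_gq_t(g)\ell_t(g)=\alpha_2-p_tY_t$ and $\sum_gq_t(g)\bar\Delta_t(g)=\E_t[\Delta(w_t)]$, we find that $\E[R_n]=\sum_t\E[\Delta(w_t)]$. The left side of \eqref{eq:hedge} thus has expectation
$$\E[R_n]-\sum_{t=1}^n\E[\bar\Delta_t(g^*)]\ \ge\ \E[R_n]-\tfrac92\kappa_2nh^2-\tfrac12\big(\Delta(w_0)+\E[R_n]\big)\ \ge\ \tfrac12\E[R_n]-5\kappa_2\sqrt n .$$
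Here we used Lemma~\ref{lem:bias}, $0\le\Delta\le\kappa_2$ and $nh^2\le\sqrt n$.

On the right side of \eqref{eq:hedge}, $\log|G|\le(d+1)\log m\le2d\log n$. Also, by Lemma~\ref{lem:envelope},
$$\E_t\sum_gq_t(g)\ell_t(g)^2\le\alpha_2^2\,\E_t\int_{f_t>0}\frac{\sum_gq_t(g)k_{t,g}(p)^2}{f_t(p)}\,dp\le\alpha_2^2\,\E_t\int\max_gk_{t,g}(p)\,dp\le\frac{8\alpha_2^2\beta^2d\log n}\lambda .$$
Combining the two sides,
$$\tfrac12\E[R_n]-5\kappa_2\sqrt n\le\frac{2d\log n}\eta+\frac{4\eta\alpha_2^2\beta^2dn\log n}\lambda=6\alpha_2\beta d\sqrt{n/\lambda}\,\log n .$$
The theorem follows because $12\lambda^{-1/2}=12\sqrt2\,(\kappa_2/\kappa_1)^{1/4}$ and $12\sqrt2<17$. \qed

\section{Proof of lemmas used in Theorem~\ref{thm:main}}\label{sec:lemmas}

{\noindent\bf Proof of Lemma~\ref{lem:envelope}:} Write $w_{t-1}=(y,\phi)$. Measure prices in units of $e^{\phi^\intercal X_t}$, which does not change the integral. Fix $g=(z,\theta)$ and let $\rho=\rho_t(g)\in[h,D]$. The window of $g$ now proposes the prices $sz'$, where $s=e^{(\theta-\phi)^\intercal X_t}$. Being a ratio of two admissible prices, $s$ lies in $[1/\beta,\beta]$.

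By \eqref{eq:room} we have $\lambda\rho\le|\Z|$, so the window has length at least $\lambda\rho$. The density of $sz'$ is therefore at most $\beta/(\lambda\rho)$. To locate its support, note that $|s-1|\le\beta|\log s|\le\beta d\rho/2$, whence
$$|sz'-y|\le z'|s-1|+|z'-z|+|z-y|\le\tfrac12\beta d\rho+\tfrac12\rho+\rho\le2\beta d\rho .$$
At distance $2\beta d\,u$ from $y$, then, only arms with $\max(h,u)\le\rho\le D$ have positive density. Integrating on both sides of $y$ gives
$$\int\max_gk_{t,g}(p)\,dp\le4\beta d\int_0^D\frac{\beta}{\lambda\max(h,u)}\,du=\frac{4\beta^2d}\lambda(1+\log m),$$
and $1+\log m\le2\log n$ for $n\ge3$. \qed

\medskip
{\noindent\bf Proof of Lemma~\ref{lem:bias}:} We have $\rho_t(g^*)\le h+\|w_{t-1}-w^*\|$. So each $w\in I_t(g^*)$ satisfies
$$\|w-w^*\|\le h+\lambda\rho_t(g^*)\le\tfrac32h+\lambda\|w_{t-1}-w^*\| .$$
Both halves of \eqref{eq:growth}, together with $2\kappa_2\lambda^2=\kappa_1/2$, now give
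$$\Delta(w)\le\tfrac92\kappa_2h^2+2\kappa_2\lambda^2\|w_{t-1}-w^*\|^2\le\tfrac92\kappa_2h^2+\tfrac12\Delta(w_{t-1}).$$
Average over $w$. \qed

\section{An example where DEEP-C with Rounds has linear regret}\label{sec:counter}

We prove Proposition~\ref{prop:counter} with an instance in which every slab contains both a good cell and a bad one, so that nothing is eliminated.

Let $d=1$, $\Theta=[0,1]$ and $\theta_0=1-\delta$. Let $Z_1$ be uniform on $[0.4,1]$ and $X_1$ uniform on $[\frac12-\delta,\frac12]$. The small constant $\delta>0$ is chosen below and does not depend on $n$. Assumptions A\ref{A1} and A\ref{A2} hold, and $\alpha_2\ge\sqrt e$ gives $\gamma\ge10$. The function $F$ is continuous, with
$$F(u)=u\ \text{ on }[0,0.4],\qquad F(u)=\tfrac53u(1-u)\ \text{ on }[0.4,1],\qquad F(u)=0\ \text{ for }u\ge1 .$$
Thus $z^*=\frac12$ and $F(z^*)=\frac5{12}$. At covariate $x$, the arm $(z,\theta)$ has expected revenue
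$$\mu(z,\theta,x)=e^{\theta_0x}F\big(ze^{(\theta-\theta_0)x}\big).$$

\medskip
{\noindent\bf Assumption A\ref{A3} holds.} The gap $F(z^*)-F(u)$ equals $\frac53(u-\frac12)^2$ near $\frac12$ and is positive for $u\ne\frac12$. On compact subsets of $(0,\infty)$ it is therefore within constant factors of $\log^2(2u)$. So $\Delta(z,\theta)$ is within constant factors of $\E[(\log(2z)+(\theta-\theta_0)X_1)^2]$. This is a positive definite quadratic form in $(\log(2z),\theta-\theta_0)$, because $X_1$ is not constant. Since $|\log(2z)|$ is comparable to $|z-z^*|$ on $\Z$, A\ref{A3} follows.

\medskip
{\noindent\bf Every slab has a good cell and a bad cell.} Consider first $\delta=0$, where $\mu=\sqrt e\,F(u)$ with $u=ze^{(\theta-1)/2}$. Along any segment $\{z\}\times\Theta$ or $\Z\times\{\theta\}$ of $\W$, the variable $u$ covers an interval $[u_-,u_+]$ with
$$0.4\le u_+\le1,\qquad u_-\le e^{-1/2}u_+<0.607\,u_+ .$$
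This interval meets $[0.4,0.607]$, on which $F>0.397$. It also has an endpoint at which $F<0.389$. Indeed, if $u_+\ge0.64$ then $F(u_+)\le0.384$, and otherwise $F(u_-)\le u_-<0.389$.

Put $v=0.39\sqrt e$. Call a cell \emph{good} if $\mu>v$ at all of its points and all $x\in\mathcal X$, and \emph{bad} if $\mu<v$ at all of them. Each initial slab contains one of the segments above, and $\mu$ is uniformly continuous in $(z,\theta,x,\theta_0)$ on compact sets. We can therefore fix $\delta>0$ so that, for all large $n$, each initial slab contains a good cell and a bad cell. As $\frac5{12}\sqrt e>0.68$, we can also ensure that the \Oracle{} earns at least $0.6$ in expectation at every $x\in\mathcal X$.

\medskip
{\noindent\bf With high probability nothing is eliminated.} Run the policy with elimination switched off. For large $n$ there are at most $n$ cells, and all prices lie in $[0,2]$. In this run the prices and checking times do not depend on $\{Z_t\}$. Given all covariates and prices, the records of any one cell are thus independent. Their means exceed $v$ for a good cell and are below $v$ for a bad one.

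Hoeffding's inequality \cite{Hoe63} states that an average of $\tau$ independent $[0,2]$-valued variables deviates from its mean by at least $\epsilon$ in a given direction with probability at most $e^{-\tau\epsilon^2/2}$. For $\epsilon=\sqrt{\gamma\log n/\tau}$ this is at most $n^{-5}$. Take a union bound over cells and rounds. With probability at least $1-n^{-3}$, all good cells always have upper bound at least $v$, and all bad cells always have lower bound at most $v$. On this event no slab ever meets the elimination criterion, so the actual run coincides with this one.

\medskip
{\noindent\bf The regret is linear.} With elimination switched off, each price is uniform on a subinterval of $[0,2]$ that contains $[0.4,0.5]$. With probability at least $1/20$ it is at most $0.5$, and it then loses at least $0.1$ in expectation against the \Oracle{}. No price gains in expectation against the \Oracle{}. That run therefore has expected regret at least $n/200$. The total revenues of the two runs differ by at most $2n$, and they differ with probability at most $n^{-3}$. Hence $\E[R_n]\ge n/200-2n^{-2}\ge n/300$ for large $n$. On this fixed instance, the right side of \eqref{eq:original} is $O(\sqrt n\log^{7/4}n)$. \qed

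\end{document}
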